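# Spectral Norm of Random Graph Lifts with Exponentially Large Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper applies the trace method, in a form that matches *Gram iteration* for bounding the spectral norm of convolutional layers, to lifts of graphs. We prove that a random abelian lift of any $d$-regular graph on $n$ vertices has all its new eigenvalues at most $\lambda_2+\varepsilon$ in absolute value, where $\lambda_2$ is the second eigenvalue of the base. The group may have order up to $e^{cn}$, which is optimal up to the constant $c=c(d,\varepsilon)$, and no assumption is made on short cycles. A deterministic polynomial-time algorithm finds such a lift. This gives near-Ramanujan abelian lifts of exponential order, where earlier work reached order $2^{n^{\alpha}}$ for a small $\alpha$. For near-Ramanujan bases, we extend the bound to all finite groups of order up to $e^{cn}$ and to permutation lifts of every order. We also show that random abelian lifts of subexponential order preserve strong convergence.

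## I. Introduction

Expander graphs are a basic tool in coding theory, derandomization and network design [1]. The quality of a $d$-regular expander is measured by its largest nontrivial eigenvalue in absolute value, which is at least $2\sqrt{d-1}-o(1)$ by the Alon–Boppana bound. A graph that achieves $2\sqrt{d-1}+\varepsilon$ is called *near-Ramanujan*.

A standard way to build a large expander is to lift a small one [2]. Each vertex is replaced by a copy of a group $\Gamma$, and each edge by a translation. The lift keeps the eigenvalues of the base and acquires new ones. Large abelian groups are of particular interest, because their symmetry is used in quasi-cyclic codes and quantum LDPC codes [3].

Two questions remain after the work of [4], [5], [6].

1. Does the spectrum of the base alone guarantee that a random lift expands as well as the base? In particular, is a random 2-lift of every large Ramanujan graph near-Ramanujan?
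2. Can an abelian lift of an $n$-vertex graph be near-Ramanujan when its order is exponential in $n$, and can it be constructed efficiently?

To our knowledge both were open. The known bounds either lose a constant factor, or assume that short cycles are far apart and restrict the order to $2^{n^\alpha}$. In this article we answer both questions positively.

Our argument shares its use of repeated squaring with the treatment of convolutional layers by Delattre, Barthélemy and Allauzen [7], which builds on [8]. They split a circular convolution into frequency blocks, square each block repeatedly, and take a root of a Frobenius norm, so that crude losses disappear in the root. They also perform the squaring directly on the filter, and they compare circular padding with zero padding. An abelian lift is a circular convolutional layer with one channel for each base vertex. We show that the Gram iterates of its nonzero frequencies are controlled by zero-padded windows of the base, see Section IV.

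The resulting eigenvalue bounds are given in Section V and are derandomized in Section VI. General groups and permutation lifts are treated in Section VII. A second use of Gram iteration, on filters over a free group, gives strong convergence in Section VIII.

## II. Related Work

Random lifts are well understood when the base is fixed and the order grows. Friedman [9] proved that random regular graphs are near-Ramanujan, and Bordenave and Collins [10] obtained the sharp bound for permutation lifts of any fixed base. The quantitative form in [11] allows the base to grow, provided the order of the lift exceeds the size of the base. These results do not cover lifts of small order or abelian lifts.

For an arbitrary base, Bilu and Linial [2] found a 2-lift with new eigenvalues $O(\sqrt{d\log^3d})$. Marcus, Spielman and Srivastava [12] found one with new eigenvalues at most $2\sqrt{d-1}$, on one side only. Neither statement concerns a typical lift. Sharp matrix concentration inequalities [13], derandomized in [14], apply when the degree grows with $n$. Latała [15] bounds randomly signed adjacency matrices in terms of small subgraphs, up to a constant factor.

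The closest results are the following. Agarwal, Chandrasekaran, Kolla and Madan [4] start from a base with nontrivial eigenvalues at most $\lambda$ in absolute value. They show that a random cyclic lift of order up to $2^{cn/d^2}$ has new eigenvalues $O(\lambda)$, stated as $\lambda+O(\sqrt d)$ in a preprint version. They also show that abelian lifts stop expanding at exponential order. Mohanty, O'Donnell and Paredes [5] obtain $2\sqrt{d-1}+o(1)$ for random 2-lifts, assuming that each ball of radius $r\gg(\log\log n)^2$ contains at most one cycle. Jeronimo, Mittal, O'Donnell, Paredes and Tulsiani [6] extend this approach to abelian groups. Table I compares these bounds with ours.

**Table I.** Lifts of an $n$-vertex base of fixed degree $d$.

| Work | Base | Order of the lift | New eigenvalues | Polynomial-time construction |
|---|---|---|---|---|
| [4] | any expander | up to $2^{cn/d^2}$ | $O(\lambda)$ | no |
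| [5] | separated cycles | $2$ | $2\sqrt{d-1}+\varepsilon$ | yes |
| [6] | separated cycles | up to $2^{n^{\alpha(d,\varepsilon)}}$ | $2\sqrt{d-1}+\varepsilon$ | yes |
| [6] | suitable expander | $2^{\Theta(n)}$ | $\sqrt d\,\mathrm{polylog}\,d$ | yes |
| This paper | any | up to $e^{c(d,\varepsilon)n}$ | $\lambda_2+\varepsilon$ | yes |

Several of our tools are borrowed. With the Frobenius norm, Gram iteration is the classical trace method along powers of two. Expected traces are bounded by norms of truncated deterministic operators in [16]. Our localization step is a relative of the IMS formula [17]. Derandomizing a trace by conditional expectations appears in [2]. The reduction of strong convergence to positive coefficients, through Haagerup's inequality [18] and powers, is taken from Magee and de la Salle [19]. The new ingredient is that a sparse sample of the edges a walk must revisit nearly locates the walk, and costs little to record.

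## III. Background on lifts

### A. Notations

We write $\|X\|$ for the spectral norm and $\|X\|_F$ for the Frobenius norm. The matrix units are $E_{uv}$.

The base $G=(V,E)$ has $n$ vertices, maximum degree at most $d$ with $d\ge3$, and adjacency matrix $A$. The second largest eigenvalue of $A$ is $\lambda_2$. Multiple edges and loops are allowed except in Section VII, and a loop counts twice in the degree. Each edge gives two opposite arcs, one of which is fixed as its orientation. A walk $w$ is a sequence of consecutive arcs. It has start $w^-$, end $w^+$ and reversal $\bar w$.

Throughout, $0<\varepsilon\le1$ and $\Gamma$ is a finite group of order at least two.

### B. Lifts as circular convolutional layers

A labeling assigns an element $\gamma(e)\in\Gamma$ to each oriented edge, and its inverse to the opposite arc. The $\Gamma$-*lift* has vertex set $V\times\Gamma$. Each arc $e$ from $u$ to $v$ joins $(u,g)$ to $(v,g\gamma(e))$. In a *random* lift the labels are independent and uniform.

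The Fourier transform on $\Gamma$ splits the adjacency matrix of the lift into blocks

$$A_\pi=\sum_{\text{arcs }e}E_{e^-e^+}\otimes\pi(\gamma(e)),$$

indexed by the irreducible unitary representations $\pi$ of $\Gamma$ and repeated $\dim\pi$ times. The trivial representation gives $A$. The largest absolute value of a new eigenvalue is therefore

$$\lambda_{\rm new}=\max_{\pi\ne1}\|A_\pi\| .$$

For abelian $\Gamma$, the lift is a circular convolution with $n$ channels, and the $A_\pi$ are its frequency blocks.

### C. Zero-padded windows

Let $M$ be a symmetric $n\times n$ matrix with nonnegative entries. For $S\subseteq V$, the principal submatrix $M_S$ is the operator $M$ with zero padding outside $S$. For real $s>0$ we define

$$\rho_s(M)=\max_{|S|\le s}\|M_S\|,$$

where the empty matrix has norm zero.

Suppose that $G$ is $d$-regular and that $f$ is a unit vector supported on $S$. Then $\langle f,Af\rangle\le\lambda_2+(d-\lambda_2)|S|/n$. The norm of $A_S$ is its largest eigenvalue, so

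$$\rho_s(A)\le\lambda_2+2ds/n. \tag{1}$$

### D. Filters

A *filter of radius* $R\ge1$ is a complex function $K$ on the walks of length at most $R$, with $K(\bar w)=\overline{K(w)}$. Give each oriented edge a $D\times D$ unitary matrix $U_e$, and the opposite arc $U_e^*$. Let $U_w$ be the product of these matrices along $w$. We set

$$K_U=\sum_wK(w)\,E_{w^-w^+}\otimes U_w,\qquad M_K=\sum_w|K(w)|\,E_{w^-w^+}.$$

The matrix $K_U$ is Hermitian. When $K$ is the indicator of the walks of length one, we write $K_U=A_U$, and $M_K=A$.

We call independent random unitaries $(U_e)$ *phase invariant* if there is an integer $q\ge2$ such that $e^{2\pi\mathrm i/q}U_e$ has the same law as $U_e$ for every $e$.

This holds for $U_e=\pi(\gamma(e))$ when $\Gamma$ is nilpotent, in particular abelian, and $\pi\neq1$ is irreducible. Indeed, $U_e$ is uniform on the nontrivial nilpotent group $\pi(\Gamma)$. The center of this group is nontrivial, and it consists of scalars by Schur's lemma.

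## IV. Gram iteration for random labels

The Gram iterates of $X$ are $X^{(0)}=X$ and $X^{(t+1)}=X^{(t)*}X^{(t)}$. For Hermitian $X$ and $p=2^t$ we have $X^{(t)}=X^p$, and

$$\|X\|\le\|X^{(t)}\|_F^{1/p}. \tag{2}$$

Our main estimate bounds the right side by the norm of windows whose size is linear in $p$. The proofs of all statements are in the Appendix.

**Theorem 1.** *Let $K$ be a filter of radius $R$, and let $(U_e)$ be phase invariant of dimension $D$. Let $p=2^t$, let $k\ge1$ be an integer, and let $0<\delta<1$. If $s\ge(2pR+1)d^k$, then*

$$\mathbb E\,\|K_U^{(t)}\|_F^2\le nD\,\theta^{2p},\qquad \theta=\frac{\rho_s(M_K)+2\|M_K\|(1-\delta)^{k/2}}{(1-\delta)^{R/2}} .$$

The proof averages over the phases, which replaces the random matrix by one deterministic convolution on the group $\mathbb Z_q^E$. Its Gram iterate is supported on vectors with at most $pR$ nonzero coordinates, so we may pad with zeros outside that set. We then compare this zero-padded layer with windows of the base.

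The linear dependence of $s$ on $p$ is essential. The walks counted by the iterate explore balls of size exponential in $p$, and a comparison with those balls would stop at $p$ of order $\log n$. Theorem 1 allows $p$ of order $n$. The root in (2) then absorbs a sum over exponentially many frequencies.

## V. Spectral norm of random lifts

### A. Upper bounds

**Theorem 2.** *There is $c=c(d,\varepsilon)>0$ such that, for every graph of maximum degree at most $d$, every nilpotent $\Gamma$ and every $s>0$, a random $\Gamma$-lift satisfies*

$$\mathbb P\big(\lambda_{\rm new}>\rho_s(A)+\varepsilon\big)\le n\,|\Gamma|\,e^{-cs}.$$

Together with (1), this answers the first question.

**Corollary 1.** *There is $c=c(d,\varepsilon)>0$ such that, for every $d$-regular graph and every nilpotent $\Gamma$, a random $\Gamma$-lift satisfies*

$$\mathbb P\big(\lambda_{\rm new}>\lambda_2+\varepsilon\big)\le|\Gamma|\,e^{-cn}.$$

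*If $|\Gamma|\le\exp(n^{1-\alpha})$ for a fixed $\alpha\in(0,1)$, then with probability tending to one,*

$$\lambda_{\rm new}\le\lambda_2+O_{d,\alpha}\!\left(\frac{\log\log n}{\log n}\right).$$

Only the upper end of the spectrum of the base enters the bound, while both ends of the new spectrum are controlled. In particular the base may be bipartite.

### B. Sharpness and separated cycles

**Proposition 1.**

1. *A random 2-lift satisfies $\mathbb P(\lambda_{\rm new}\ge\rho_s(A))\ge2^{-ds/2}$.*
2. *If $G$ is $d$-regular, $\Gamma$ is abelian and $|\Gamma|>Q^{dn/2}$ for an integer $Q\ge4$, then every $\Gamma$-lift has $\lambda_{\rm new}\ge d\cos(2\pi/Q)$.*
3. *If every ball of radius $r\ge 1$ contains at most one cycle, then $\rho_s(A)\le2\sqrt{d-1}\;s^{1/(2r)}$.*

The first item shows that an exponent linear in $s$ is the right one at level $\rho_s(A)$. The second is a form of the obstruction in [4], and shows that the range $|\Gamma|\le e^{cn}$ is optimal up to $c$. By the third, Theorem 2 recovers the near-Ramanujan bounds for random lifts in [5], [6] whenever $r\gg\log\log(n|\Gamma|)$.

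## VI. Explicit abelian lifts

Let $\Gamma$ be abelian, written additively, and let $\gamma(w)$ be the sum of the labels along $w$. Let $\mathcal W$ be the set of closed walks of length $2p$, where $p=2^t$. By orthogonality of characters,

$$\Phi(\gamma):=\sum_{\pi\ne1}\|A_\pi^{(t)}\|_F^2=\sum_{w\in\mathcal W}\big(|\Gamma|\,\mathbf 1\{\gamma(w)=0\}-1\big). \tag{3}$$

By (2), $\Phi(\gamma)^{1/(2p)}$ is a certified upper bound on $\lambda_{\rm new}$. Algorithm 1 fixes the labels one at a time without increasing the conditional mean of $\Phi$.

> **Algorithm 1:** abelian_lift$(G,\Gamma,\varepsilon)$
>
> 1. Let $p$ be the least power of two with $p\ge2(d+1)\varepsilon^{-1}\ln(n|\Gamma|)$.
> 2. List the closed walks of length $2p$.
> 3. For each edge $e$ in turn, fix $\gamma(e)$ so as to minimize the mean of $\Phi$ over uniform labels on the remaining edges.
> 4. Return $\gamma$.

**Theorem 3.** *There is $c=c(d,\varepsilon)>0$ with the following property. For every $d$-regular graph and every abelian $\Gamma$ with $|\Gamma|\le e^{cn}$, Algorithm 1 runs in time $(n|\Gamma|)^{O_{d,\varepsilon}(1)}$ and returns a lift with $\lambda_{\rm new}\le\lambda_2+\varepsilon$.*

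The running time is polynomial in the number of vertices of the lift. For fixed $d$ and $\varepsilon$, the main theorem of [5] constructs, in deterministic polynomial time, a $d$-regular graph on $\Theta(n)$ vertices whose nontrivial eigenvalues are at most $2\sqrt{d-1}+\varepsilon/2$ in absolute value. Applying Theorem 3 to this base, with $\varepsilon/2$, answers the second question.

**Corollary 2.** *There is $C=C(d,\varepsilon)$ with the following property. Given an abelian $\Gamma$ and $n\ge C\log|\Gamma|$, a deterministic algorithm running in time polynomial in $n|\Gamma|$ outputs a $d$-regular $\Gamma$-lift of a graph on $\Theta(n)$ vertices. All nontrivial eigenvalues of this lift are at most $2\sqrt{d-1}+\varepsilon$ in absolute value.*

For cyclic $\Gamma$, we obtain near-Ramanujan graphs on $N$ vertices whose adjacency matrix is an $O(\log N)\times O(\log N)$ array of circulant matrices.

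## VII. General groups and permutation lifts

The labels of a general group need not be phase invariant, but they have mean zero in every nontrivial irreducible representation. This is enough when few vertices lie on short cycles. In this section $G$ is simple and $d$-regular.

**Theorem 4.** *There are $L$ and $c>0$, depending only on $d$ and $\varepsilon$, with the following property. Suppose that at most $cs$ vertices lie on cycles of length at most $L$. If the $U_e$ are independent $D\times D$ unitaries with $\mathbb EU_e=0$, then*

$$\mathbb P\Big(\|A_U\|>\max\{\rho_s(A),2\sqrt{d-1}\}+\varepsilon\Big)\le nD\,e^{-cs}.$$

For a near-Ramanujan base, the hypothesis on cycles follows from the spectrum. A *uniform $m$-lift* replaces each vertex by $m$ copies and each edge by an independent uniform perfect matching.

**Corollary 3.** *There are $\eta,c>0$ and $n_0$, depending only on $d$ and $\varepsilon$, such that the following holds when $n\ge n_0$ and $\lambda_2\le2\sqrt{d-1}+\eta$. The probability that $\lambda_{\rm new}>2\sqrt{d-1}+\varepsilon$ is at most*

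- *$|\Gamma|e^{-cn}$ for a random $\Gamma$-lift, for every finite group $\Gamma$;*
- *$e^{-cn}$ for a uniform $m$-lift, for every $m\ge2$.*

The second item uses Theorem 4 up to exponential $m$, and [11] beyond that.

## VIII. Strong convergence

Let $\mathbb F_r$ be the free group of rank $r\ge2$. For $x\in\mathbb C[\mathbb F_r]$, let $\|x\|_{\rm red}$ be the norm of convolution by $x$ on $\ell^2(\mathbb F_r)$. A sequence of actions $\sigma_n$ of $\mathbb F_r$ on $n$ points *converges strongly* if

$$\|\sigma_n(x)|_{\mathbf 1^\perp}\|\longrightarrow\|x\|_{\rm red}\qquad\text{for every }x\in\mathbb C[\mathbb F_r].$$

The near-Ramanujan property is the case where $x$ is the sum of the generators and their inverses. A lift of the Schreier graph of $\sigma_n$ is again a Schreier graph, so it defines a lifted action.

**Theorem 5.** *Suppose that $\sigma_n$ converges strongly and that the groups $\Gamma_n$ are nilpotent with $\log|\Gamma_n|=o(n)$. Then the random $\Gamma_n$-lifts of $\sigma_n$ converge strongly almost surely.*

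Theorem 1 sees only the absolute values of the coefficients of $x$. This loses a factor polynomial in the radius of the filter, and Gram iteration on $x$ removes the loss. A related result for 2-lifts, under a hypothesis of separated cycles, is in [20].

## IX. Conclusion

We bounded the Gram iterates of a random lift by zero-padded windows of its base. At fixed degree, a random abelian or nilpotent lift is therefore as good an expander as its base, up to $\varepsilon$ and up to exponential order. The abelian case has a deterministic polynomial-time construction. For near-Ramanujan bases, the bound extends to general groups and to permutation lifts of all orders.

Three limitations remain. Our constant $c$ decays much faster in $d$ than the $d^{-2}$ of [4], so that result is still preferable when the degree grows quickly. We do not know whether Corollary 1 holds for every finite group when the base has many short cycles. Finally, our bounds keep a positive error, and so they do not produce exact Ramanujan lifts.

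## Appendix

### A. Proof of Theorem 1

Write $M=M_K$.

*Step 1: reduction to a zero-padded layer.* The *flow* $\phi(w)\in\mathbb Z_q^E$ of a walk records, for each edge, the number of forward crossings minus the number of backward crossings, modulo $q$. Multiplying $U_e$ by $e^{2\pi\mathrm i/q}$ multiplies $U_w$ by $e^{2\pi\mathrm i\phi(w)_e/q}$. Hence $\mathbb EU_w=0$ unless $\phi(w)=0$. Since $|\operatorname{tr}U_w|\le D$,

$$\mathbb E\|K_U^{(t)}\|_F^2=\mathbb E\operatorname{tr}K_U^{2p}\le D\sum\prod_{i=1}^{2p}|K(w_i)|, \tag{4}$$

where the sum is over the sequences $w_1,\dots,w_{2p}$ whose concatenation is a closed walk with zero flow.

Fix $v\in V$. Let $\Omega$ be the set of pairs $(w^+,\phi(w))$, where $w$ starts at $v$ and has length at most $pR$. Define a matrix on $\Omega$ by

$$T_v\big((u,\phi),(u',\phi')\big)=\sum_{\substack{w^-=u,\ w^+=u'\\ \phi(w)=\phi'-\phi}}|K(w)| .$$

It is nonnegative, and it is symmetric by reversal of walks.

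Consider a sequence in (4) that starts at $v$. The end and the flow of $w_1\cdots w_i$ form a pair in $\Omega$. For $i\le p$ this is the definition of $\Omega$. For $i>p$, the reversal of $w_{i+1}\cdots w_{2p}$ starts at $v$ and has the same end and the same flow. The sequences starting at $v$ therefore contribute at most the diagonal entry of $T_v^{2p}$ at $(v,0)$. It suffices to prove that $\|T_v\|\le\theta$.

*Step 2: sampling the flow.* Let $(u,\phi)\in\Omega$. The support of $\phi$ has at most $pR$ edges.

The support also contains a path from $u$ to $v$. Indeed, the net inflow of $\phi$ is the function $\mathbf 1_u-\mathbf 1_v$ modulo $q$. It sums to zero on each connected component of $(V,\operatorname{supp}\phi)$. Since $q\ge2$, the component of $u$ must contain $v$.

Let $\nu_\phi$ be the law of the random set $Y\subseteq\operatorname{supp}\phi$ that keeps each edge independently with probability $\delta$. These are product measures, so

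$$\sum_Y\sqrt{\nu_\phi(Y)\nu_{\phi'}(Y)}=(1-\delta)^{|\operatorname{supp}\phi\,\triangle\operatorname{supp}\phi'|/2}. \tag{5}$$

For $|Y|\le pR$, let $S_Y$ be the set of vertices within distance $k-1$ of $v$ or of an endpoint of an edge of $Y$. Then $|S_Y|\le(2pR+1)d^k\le s$. Moreover,

$$\nu_\phi\{Y:u\notin S_Y\}\le(1-\delta)^k. \tag{6}$$

To see this, fix a simple path from $u$ to $v$ in the support. If it has fewer than $k$ edges, then $u\in S_Y$ for every $Y$. Otherwise $u\in S_Y$ as soon as one of its first $k$ edges is kept.

*Step 3: test vectors on the base.* Let $\psi\ge0$ be a unit vector with $\langle\psi,T_v\psi\rangle=\|T_v\|$, extended by zero outside $\Omega$. For each $Y\subseteq E$ with $|Y|\le pR$, define

$$f_Y(u)=\Big(\sum_\phi\psi(u,\phi)^2\,\nu_\phi(Y)\Big)^{1/2}.$$

Then $\sum_Y\|f_Y\|^2=1$.

Let $w$ be a walk from $u$ to $u'$ of length at most $R$, and write $\phi'=\phi+\phi(w)$. The map $\phi\mapsto\phi'$ is a bijection, so the Cauchy–Schwarz inequality gives

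$$f_Y(u)f_Y(u')\ge\sum_\phi\psi(u,\phi)\,\psi(u',\phi')\sqrt{\nu_\phi(Y)\nu_{\phi'}(Y)} .$$

The supports of $\phi$ and $\phi'$ differ in at most $R$ edges. We multiply by $|K(w)|$, sum over $w$ and $Y$, and use (5) to obtain

$$\sum_Y\langle f_Y,Mf_Y\rangle\ge(1-\delta)^{R/2}\|T_v\|. \tag{7}$$

Now write $f_Y=g_Y+h_Y$, where $g_Y$ is the restriction of $f_Y$ to $S_Y$. By (6), $\sum_Y\|h_Y\|^2\le(1-\delta)^k$. Also

$$\langle f_Y,Mf_Y\rangle=\langle g_Y,Mg_Y\rangle+\langle h_Y,M(f_Y+g_Y)\rangle\le\rho_s(M)\|f_Y\|^2+2\|M\|\,\|h_Y\|\,\|f_Y\| .$$

By Cauchy–Schwarz, the sum of the right side over $Y$ is at most $\rho_s(M)+2\|M\|(1-\delta)^{k/2}$. With (7), this gives $\|T_v\|\le\theta$. ∎

### B. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Choose $\delta$ and then $k$, depending only on $d$ and $\varepsilon$, such that

$$\frac{\rho+2d(1-\delta)^{k/2}}{\sqrt{1-\delta}}\le\rho+\frac\varepsilon2\qquad\text{for all }\rho\in[0,d]. \tag{8}$$

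For such $\rho$ we also have

$$\Big(\frac{\rho+\varepsilon/2}{\rho+\varepsilon}\Big)^{2p}\le e^{-p\varepsilon/(d+1)}. \tag{9}$$

Put $c=\varepsilon/(6(d+1)d^k)$. If $s<3d^k$, then $n|\Gamma|e^{-cs}\ge1$ and there is nothing to prove.

Otherwise let $p=2^t$ be the largest power of two with $3pd^k\le s$, so that $p>s/(6d^k)$. Each nontrivial $\pi$ gives phase invariant labels, and $\sum_\pi\dim\pi\le|\Gamma|$. By (2), Theorem 1 and (8),

$$\mathbb E\,\lambda_{\rm new}^{2p}\le\sum_{\pi\neq1}\mathbb E\|A_\pi^{(t)}\|_F^2\le n|\Gamma|\,\big(\rho_s(A)+\varepsilon/2\big)^{2p}.$$

Markov's inequality and (9) conclude the proof. ∎

*Corollary 1.* Apply Theorem 2 with $\varepsilon/2$ and $s=\varepsilon n/(4d)$. By (1), the probability is at most $n|\Gamma|e^{-c'n}$ for some $c'(d,\varepsilon)>0$. This is at most $|\Gamma|e^{-c'n/2}$ for large $n$. The remaining values of $n$ are covered by decreasing the constant, since $|\Gamma|\ge2$.

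For the second statement, take $k=\lfloor\frac\alpha4\log_dn\rfloor$ and $\delta=2(\ln k)/k$. Let $p$ be the largest power of two not exceeding $n^{1-\alpha/2}$, and let $s=3n^{1-\alpha/4}$. Theorem 1 and (1) give $\theta\le\lambda_2+O((\log k)/k)$. By Markov's inequality,

$$\mathbb P\big(\lambda_{\rm new}>(1+1/k)\theta\big)\le n|\Gamma|(1+1/k)^{-2p}\longrightarrow0 .\qquad∎$$

### C. Proof of Proposition 1

1. Let $S$ attain $\rho_s(A)$. It spans at most $ds/2$ edges. With probability at least $2^{-ds/2}$ they all have the trivial label, and then $A_S$ is a principal submatrix of the new block.

2. Cut the unit circle into $Q$ equal arcs. There are $dn/2$ edges, so two distinct characters send each label into the same arc. Their quotient $\chi$ is nontrivial, and $\operatorname{Re}\chi(\gamma(e))\ge\cos(2\pi/Q)$ for every $e$. Test $A_\chi$ on the constant vector.

3. Put $b=d-1$. A connected graph with at most one cycle has an orientation with all outdegrees at most one. For each edge oriented from $u$ to $v$, use $2|f(u)f(v)|\le\sqrt b\,f(u)^2+f(v)^2/\sqrt b$. Each $f(u)^2$ receives a total coefficient at most $2\sqrt b$. Thus every ball of radius $r$ has norm at most $2\sqrt b$, and
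$$\|A_S\|^{2r}\le\sum_{v\in S}(A^{2r})_{vv}\le|S|\,(2\sqrt b)^{2r}.\qquad∎$$

### D. Proof of Theorem 3

Take $\delta$ and $k$ from (8), with $\varepsilon/2$ in place of $\varepsilon$. Put $s=\varepsilon n/(4d)$ and $\rho=\rho_s(A)$.

The hypothesis $2\le|\Gamma|\le e^{cn}$ forces $n\ge(\ln2)/c$. Hence $\ln(n|\Gamma|)/n$ is as small as we wish when $c$ is small. We fix $c$ so that the value of $p$ in Algorithm 1 satisfies $3pd^k\le s$. Theorem 1, inequality (9) with $\varepsilon/2$, and (1) then give

$$\mathbb E\Phi\le n|\Gamma|(\rho+\varepsilon/4)^{2p}\le(\rho+\varepsilon/2)^{2p}\le(\lambda_2+\varepsilon)^{2p}.$$

The conditional mean never increases during the algorithm. The output therefore satisfies $\lambda_{\rm new}^{2p}\le\Phi(\gamma)\le\mathbb E\Phi$.

It remains to bound the running time. There are at most $nd^{2p}=(n|\Gamma|)^{O_{d,\varepsilon}(1)}$ walks in (3). Given the labels already fixed, we have $\gamma(w)=a+\sum_em_e\gamma(e)$. Here the sum is over the free edges, and $a\in\Gamma$ and the integers $m_e$ are known. This variable is uniform on the coset $a+g\Gamma$, where $g$ is the greatest common divisor of the $m_e$, and $g=0$ if they all vanish. So $\gamma(w)=0$ with probability $\mathbf 1\{a\in g\Gamma\}/|g\Gamma|$. Every conditional mean can thus be computed exactly in polynomial time. ∎

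### E. Proof of Theorem 4

Put $b=d-1$ and $\rho=\max\{\rho_s(A),2\sqrt b\}$. Write $\rho=\mu+b/\mu$ with $\sqrt b\le\mu\le b$.

The nonbacktracking polynomials are $N_1=x$, $N_2=x^2-d$, and $N_{j+1}=xN_j-bN_{j-1}$ for $j\ge2$. Opposite arcs carry inverse matrices, so the usual induction gives

$$N_j(A_U)=\sum_wE_{w^-w^+}\otimes U_w,$$

where the sum is over the nonbacktracking walks of length $j$.

Write $x=y+y'$ with $yy'=b$. Let $Q_j=\sum_{i=0}^jy^iy'^{\,j-i}$ and $Q_{-1}=0$. Then

$$N_j(x)=Q_j-Q_{j-2}=y^j+y'^{\,j}+(b-1)Q_{j-2}.$$

It follows that

$$|N_j(x)|\le2j\mu^j\ \text{ for }x\in[-\rho,\rho],\qquad N_j(y+b/y)\ge y^j\ \text{ for }y\ge\sqrt b. \tag{10}$$

**Lemma 1.** *Let $h\ge k\ge2$ and $\ell=kh$. Let $Z$ be the set of vertices on cycles of length at most $k^2$, and put $B=d^{2k^2+k+1}$. If $s\ge(|Z|+h+1)B$, then at most $n(dk)^{12h}\mu^\ell$ closed nonbacktracking walks of length $\ell$ use no edge exactly once.*

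*Proof.* Let $v_0,\dots,v_\ell$ be such a walk. Every edge it uses is used again, and consecutive steps use different edges. So every time $\tau$ has a partner $\tau'\ne\tau$ with $v_{\tau'}=v_\tau$.

*Markers.* For $0\le i\le h$, choose a partner of the time $ik$, and let $I_i$ be the interval between these two times. Call $i$ *forward* if the partner comes later, and *backward* otherwise. A marker sits at the vertex $v_{ik}$ during $I_i$. The walk is at that vertex both when the marker is placed and when it is removed. Let $Y_\tau$ be the multiset of the positions of the markers present during the step $[\tau,\tau+1]$.

For a multiset $Y$ of vertices, let $S(Y)$ be the set of vertices within distance $2k^2$ of $Y\cup Z$. For $0\le i<h$, *block* $i$ is the time interval $[ik,(i+1)k]$. Call a block *guarded* if $v_\tau,v_{\tau+1}\in S(Y_\tau)$ for each of its steps.

If $I_i$ has length less than $k^2$, the walk closes a cycle during $I_i$, and so $v_{ik}$ is within distance $k^2$ of $Z$. Otherwise marker $i$ is present for at least $k^2$ steps. In both cases we have the following:

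- if $i$ is backward, then block $i-1$ is guarded;
- if $i$ is forward, then those of the blocks $i,\dots,i+k-1$ that exist are guarded.

Hence, if block $j$ is unguarded, then $j+1$ is forward and the next $k$ blocks are guarded. The unguarded blocks therefore contain at most $h+k\le2h$ steps in total.

*Patterns.* The *pattern* of the walk consists of the multiset of left endpoints of the $I_i$, the multiset of right endpoints, and the set of unguarded blocks. It does not record how the endpoints are paired. The number of patterns is at most

$$\binom{\ell+h+1}{h+1}^2\,2^h\le\big(e(k+1)\big)^{2h+2}\,2^h\le(dk)^{7h}.$$

*Walks with a given pattern.* Fix a pattern and a starting vertex $v$. The endpoints cut $[0,\ell]$ into at most $2h+1$ gaps, each contained in one block. Consider the states $(Y,u)$, where $u\in V$ and $Y$ is a multiset of at most $h+1$ vertices. We form a product of nonnegative matrices on these states, in order of time.

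- At an endpoint, the pattern prescribes the net number of copies of the current vertex $u$ to add to $Y$. This map on states is injective where it is defined, so its matrix has norm at most one.
- A gap of length $j$ in an unguarded block contributes $\bigoplus_YN_j(A)$, which has norm at most $d^j$.
- A gap of length $j$ in a guarded block contributes $\bigoplus_YN_j(A)_{S(Y)}$, extended by zero.

In the last case, let $S'$ be the set of vertices within distance $k$ of $S(Y)$. Then $|S'|\le s$. Since $N_j$ has degree $j\le k$, we have $N_j(A)_{S(Y)}=N_j(A_{S'})_{S(Y)}$. By (10), its norm is at most $2k\mu^j$.

Every walk from $v$ with the given pattern is counted in the diagonal entry of the product at $(\emptyset,v)$. This entry is at most

$$(2k)^{2h+1}d^{2h}\mu^\ell\le(dk)^{5h}\mu^\ell .$$

Summing over $v$ and over the patterns proves the lemma. ∎

We now prove the theorem. Choose an even $k$ with $(dk)^{13}(1+\varepsilon/d)^{-k}\le e^{-1}$. Put

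$$L=k^2,\qquad c=\frac1{8Bk},\qquad h=\Big\lfloor\frac s{4B}\Big\rfloor,\qquad\ell=kh.$$

If $h<k$, then $cs<1/2$ and the claimed bound exceeds one. Otherwise $h\ge s/(8B)\ge cs$, and Lemma 1 applies because $|Z|\le cs$.

The polynomial $N_\ell$ is even. By (10), $N_\ell+2\ell\mu^\ell$ is nonnegative on the real line. So the random variable

$$W=\operatorname{tr}\big(N_\ell(A_U)+2\ell\mu^\ell I\big)$$

is nonnegative. A walk that uses some edge exactly once has $\mathbb EU_w=0$. Lemma 1 therefore gives

$$\mathbb EW\le nD\big((dk)^{12h}+2\ell\big)\mu^\ell\le nD(dk)^{13h}\mu^\ell .$$

Suppose that $\|A_U\|>\rho+\varepsilon$. The function $y+b/y$ is increasing and 1-Lipschitz for $y\ge\sqrt b$. So $\|A_U\|=y+b/y$ with $y\ge\mu+\varepsilon$, and (10) gives $W\ge(\mu+\varepsilon)^\ell$. By Markov's inequality, this event has probability at most

$$nD(dk)^{13h}(1+\varepsilon/d)^{-kh}\le nDe^{-h}\le nDe^{-cs}.\qquad∎$$

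### F. Proof of Corollary 3

We use two published results.

**Theorem 6** (Abért, Glasner and Virág [21]). *Let $d\ge3$. A unimodular random $d$-regular graph that is almost surely infinite, with adjacency norm at most $2\sqrt{d-1}$, is almost surely a tree.*

**Theorem 7** (linear case of the quantitative strong convergence theorem of [11]). *Let $r\ge2$, let $g_1,\dots,g_r$ be free generators of $\mathbb F_r$, and let $P=\sum_i(a_i\otimes g_i+a_i^*\otimes g_i^{-1})$ with $a_i\in\mathbb C^{n\times n}$. Suppose that $P$ has norm at most $\kappa$ in every unitary representation. Obtain $P_m$ by substituting for the $g_i$ independent uniform $m\times m$ permutation matrices, restricted to $\mathbf 1^\perp$. Then*

$$\mathbb P\big(\|P_m\|>\|P\|_{\rm red}+\varepsilon\big)\le C(\kappa,\varepsilon)\,(\log r)^8\,n/m .$$

Take $L$ and $c'$ from Theorem 4 for $\varepsilon/2$, and put $s=\varepsilon n/(8d)$. We claim that, for $\eta$ small and $n$ large, at most $c's$ vertices lie on cycles of length at most $L$.

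If not, there is a sequence of counterexamples with $n\to\infty$ and $\lambda_2\le2\sqrt{d-1}+o(1)$. A subsequence has a Benjamini–Schramm limit, which is unimodular and contains a cycle with positive probability. Almost surely, every ball of the limit occurs in infinitely many graphs of the sequence. By (1), every such ball has norm at most $2\sqrt{d-1}$. The limit therefore has norm at most $2\sqrt{d-1}<d$, so it is infinite. This contradicts Theorem 6.

We also take $\eta\le\varepsilon/4$. Then (1) gives $\rho_s(A)\le2\sqrt{d-1}+\varepsilon/2$. By Theorem 4 there is $c_1=c_1(d,\varepsilon)>0$ such that

$$\mathbb P\big(\|A_U\|>2\sqrt{d-1}+\varepsilon\big)\le nDe^{-c_1n} \tag{11}$$

for all independent unitary labels of mean zero. For a random $\Gamma$-lift, we sum (11) over the nontrivial irreducible representations and obtain $n|\Gamma|e^{-c_1n}$.

For a uniform $m$-lift, the new eigenvalues are those of $A_U$, where $U_e$ is a uniform permutation matrix restricted to $\mathbf 1^\perp$. These labels have mean zero. If $m\le e^{c_1n/2}$, then (11) bounds the probability by $ne^{-c_1n/2}$.

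If $m>e^{c_1n/2}$, apply Theorem 7 with one generator for each edge, $a_e=E_{e^-e^+}$ and $\kappa=d$. In the regular representation, $P$ is the adjacency operator of a union of $d$-regular trees. Hence $\|P\|_{\rm red}=2\sqrt{d-1}$, and the probability is at most $C(d,\varepsilon)(\log dn)^8\,ne^{-c_1n/2}$.

Both statements follow with $c=c_1/4$ and $n_0$ large. ∎

### G. Proof of Theorem 5

The Schreier graph has degree $d=2r$, and its arcs are labeled by the generators and their inverses. On the orthogonal complement of the constants, the lifted action is the direct sum of $\sigma_n|_{\mathbf 1^\perp}$ and a unitary representation $\tau_n$, formed by the blocks with $\pi\neq1$. It suffices to show that, almost surely,

$$\mathcal N(x):=\limsup_n\|\tau_n(x)\|\le\|x\|_{\rm red}\qquad\text{for every }x .$$

Both sides are 1-Lipschitz for the $\ell^1$ norm of the coefficients. By separability, we may treat one $x$ at a time.

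*A crude bound.* Let $x$ be self-adjoint and supported on words of length at most $R$, with $R\ge1$. Define a filter by $K(w)=x(g)$ when $w$ spells the reduced word $g$, and $K(w)=0$ when $w$ backtracks. The blocks of $\tau_n(x)$ are the matrices $K_U$ with $U_e=\pi(\gamma(e))$.

Let $|x|$ have coefficients $|x(g)|$. Then $M_K=\sigma_n(|x|)$ is symmetric, and all its row sums equal $\|x\|_1$. For $s=\varepsilon n$, strong convergence of $\sigma_n$ gives

$$\rho_s(M_K)\le\|M_K|_{\mathbf 1^\perp}\|+\varepsilon\|x\|_1\le\big\||x|\big\|_{\rm red}+\varepsilon\|x\|_1+o(1).$$

Choose $\delta$ and $k$, independent of $n$, so that $\theta\le\rho_s(M_K)+\varepsilon$ in Theorem 1. The largest admissible $p$ is then of order $n$. As in the proof of Theorem 2,

$$\mathbb P\big(\|\tau_n(x)\|>\rho_s(M_K)+2\varepsilon\big)\le n|\Gamma_n|e^{-\Omega(n)} .$$

This is summable. By the Borel–Cantelli lemma, and letting $\varepsilon\to0$ along a sequence, we get $\mathcal N(x)\le\||x|\|_{\rm red}$ almost surely.

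Haagerup's inequality [18] states that $\|y\|_{\rm red}\le(j+1)\|y\|_2$ when $y$ is supported on words of length $j$. We apply it to the part of $|x|$ of each length and use Cauchy–Schwarz. This gives

$$\mathcal N(x)\le(R+1)^{3/2}\|x\|_2\le(R+1)^{3/2}\|x\|_{\rm red}. \tag{12}$$

*Gram iteration.* Now let $x$ be any element supported on words of length at most $R$. For $t\ge1$, its Gram iterate $x^{(t)}$ is self-adjoint and supported on words of length at most $2^tR$. Almost surely, (12) holds for all these iterates. By the identity $\|X^*X\|=\|X\|^2$,

$$\mathcal N(x)=\mathcal N(x^{(t)})^{2^{-t}}\le\big((2^tR+1)^{3/2}\big)^{2^{-t}}\,\|x\|_{\rm red}.$$

The first factor tends to one as $t\to\infty$. ∎
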